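# The exact performance exponent of water-filling in space-time viral marketing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A marketer spends a limited budget on impulsive campaigns in a strongly connected consensus network. Morărescu, Varma, Buşoniu and Lasaulce share the budget of each campaign by water-filling on centrality times opinion gap, and optimize the split between campaigns. We determine how far this design can be from optimal. Let $c^*$ be the optimal cost divided by the cost without advertising. Fix the saturation level of the control and a bound $\kappa$ on the ratio between two centralities. As $c^*\to0$, the worst relative cost of water-filling with the best time allocation is $(c^*)^{\rho(\kappa)+o(1)}$, where
$$\rho(\kappa)=\min\Big\{\frac{2}{\kappa+2},\ \frac1\kappa\Big\}.$$
On undirected networks the exponent is $2/3$. The worst case ranges over networks, initial opinions, budgets and campaign dates, and our hard instances use unevenly spaced campaigns. The lower bound holds for every strategy that, between two equally central agents, never invests less in the one farther from the target. The matching guarantee requires testing only linearly many time allocations in the number of campaigns.

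*Keywords:* Opinion dynamics, hybrid systems, budget allocation, worst-case analysis.

## 1. Introduction

An advertiser who addresses one member of a social network also reaches those who listen to that member. In linear consensus models [2], the long-run effect of a single intervention is measured by the member's centrality. It is therefore attractive to choose targets from their centralities and current opinions alone.

Morărescu et al. [1] developed this approach for a sequence of impulsive campaigns under a total budget. They proved that water-filling is optimal for one campaign, and for campaigns so distant that consensus is reached between them. For closer campaigns they keep the same spatial rule and search exhaustively over the time allocations. The outcome is compared numerically with broadcasting, but not with the true optimum. Related work treats competing marketers [3], advertising channels in continuous time [4], and one campaign under uncertain dynamics [5].

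The closest guarantees we know come from submodular optimization. For a fixed time allocation, water-filling is a locally greedy algorithm, so it obtains half of the best cost reduction available to discrete actions [6]. Threshold rules give essentially the same factor in the streaming model [7], where it is tight by a construction that hides useful choices among decoys [8]. Better factors are known for offline concave coverage [9]. These results concern the cost removed. They do not show that the remaining cost, which is the objective of [1], tends to zero with the optimum. In search theory, Brown [10] compared incrementally optimal and optimal plans for a moving target, with the effort in each period prescribed.

Here we find the exact worst-case exponent of the remaining cost, for every bound $\kappa\ge1$ on the ratio of centralities. The guarantee holds for all campaign dates, with a constant independent of the number of agents, the number of campaigns and the budget. The lower bound uses campaigns grouped in bursts. It shows that the exponent cannot be raised by a better time allocation, by fractional investments, or by any other score that depends on centrality and increases with the opinion gap. We borrow the general ideas of thresholds and decoys from [7, 8]. To our knowledge, the exponent and the scheduling problem that determines it are new.

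Section 2 states the problem and Section 3 collects four lemmas. Section 4 gives a motivating example. The guarantee is proved in Section 5 and the lower bound in Section 6.

## 2. Problem statement

Consider $N$ agents with opinions $x_i\in[0,1]$, a desired opinion $d\in\{0,1\}$ and campaign dates $t_0<\dots<t_M$. The model of [1] is
$$\dot x=-Lx\ \text{ between campaigns},\qquad x_i(t_k)=u_{i,k}\,d+(1-u_{i,k})\,x_i(t_k^-),$$
where $L$ is the Laplacian of a weighted directed graph. A control is *admissible* if $0\le u_{i,k}\le\bar u$ and $\sum_{i,k}u_{i,k}\le Q\bar u$. Here $Q$ is a positive integer and $\bar u\in(0,1)$ is fixed throughout. We write $\alpha=1-\bar u$.

**Assumption 1.** The graph is strongly connected and $x(t_0^-)\ne d\mathbf 1$.

The centrality vector $v$, defined by $v^\top L=0$ and $v^\top\mathbf 1=1$, is then positive. We call $v_{\max}/v_{\min}$ the *centrality ratio*. It equals $1$ for undirected graphs.

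The *gap* of agent $i$ is $|x_i-d|$, and its normalized gap is
$$y_i(t)=\frac{|x_i(t)-d|}{\sum_jv_j|x_j(t_0^-)-d|}.$$
The objective in [1] is $J^\infty=\sum_i\lim_{t\to\infty}|x_i(t)-d|$. We work with the relative cost
$$c(u)=J^\infty(u)/J^\infty(0)=v^\top y(t_M),$$
and denote its minimum over admissible controls by $c^*$.

Campaign $k$ multiplies $y_i$ by $1-u_{i,k}$. Between campaigns, $y$ is multiplied by a matrix $P=\exp(-\delta L)$, which satisfies
$$P\ge0,\qquad P\mathbf 1=\mathbf 1,\qquad v^\top P=v^\top. \tag{1}$$
Inequalities, minima and positive parts of vectors are taken componentwise. Let $z(t)$ be the normalized gap without control. Then $v^\top z=1$, and
$$\alpha^kz(t_k)\le y(t_k^-)\le z(t_k),\qquad c^*\ge\alpha^{M+1}. \tag{2}$$

**Definition 1.** A *water-filling control* is given by integers $b_k\ge0$ with $\sum_kb_k\le Q$. At campaign $k$ it applies $\bar u$ to the $b_k$ agents with the largest $v_iy_i(t_k^-)$, and $0$ to the others. The least cost of such a control is $c_{\rm wf}$.

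This is the cost found by the brute-force algorithm of [1, Section 6.1]. Our results hold for every way of breaking ties.

**Definition 2.** An admissible control is *monotone* if $v_i=v_j$ and $y_j(t_k^-)>y_i(t_k^-)$ imply $u_{j,k}\ge u_{i,k}$. The least cost of such a control is $c_{\rm mon}$.

Broadcasting is monotone, and so is water-filling with arbitrary real campaign budgets. The same is true of any admissible rule $u_{i,k}=f_k(v_i,y_i(t_k^-))$ with $f_k$ nondecreasing in its second argument, even if $f_k$ is designed with full knowledge of $L$. In particular $c^*\le c_{\rm mon}\le c_{\rm wf}$. Our aim is to compare these three numbers when $c^*$ is small.

## 3. Preliminaries

The first lemma says that a control pays once for each level through which it lowers each part of the population. Put $\tau=1/(v_{\max}Q)$.

**Lemma 1.** *For an admissible control with trajectory $y$ and cost $c$, let*
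$$V_r=\sup_{t\le t_M}\ \sum_iv_i\min\Big\{\frac{y_i(t)}{\tau\alpha^r},1\Big\},$$
*where the supremum includes the instants $t_k^-$. Then $V_r$ is nondecreasing in $r$, and for every integer $Z\ge1$,*
$$\sum_{r=0}^{Z-1}V_r\le v_{\max}Q\,\big(1+c\,\alpha^{-Z}/\bar u\big).$$

**Proof:** Let $\chi_r(w)=\min\{w/(\tau\alpha^r),1\}$ and $W_r(t)=\sum_iv_i\chi_r(y_i(t))$. Monotonicity in $r$ is clear. By (1) and the concavity of $\chi_r$, the function $W_r$ does not decrease between campaigns.

An impulse $u$ on an agent of normalized gap $w$ lowers $\sum_{r=0}^{Z-1}W_r$ by that agent's centrality times
$$F(u)=\sum_{r=0}^{Z-1}\big[\chi_r(w)-\chi_r((1-u)w)\big].$$
The function $F$ is convex and $F(0)=0$. Since $\chi_r(\alpha w)=\chi_{r-1}(w)$, the sum telescopes at $u=\bar u$ and gives $F(\bar u)\le1$. Hence $F(u)\le u/\bar u$, and all the decreases add up to at most $v_{\max}Q$.

Finally, $V_r$ is at most the total decrease of $W_r$ plus $W_r(t_M)\le c/(\tau\alpha^r)$. Sum over $r$ and use $\sum_{r=0}^{Z-1}\alpha^{-r}\le\alpha^{-Z}/\bar u$. ∎

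The second lemma solves the scheduling problem from which $\rho(\kappa)$ arises. The coupling of uniform variables in its proof is classical; see [11].

**Lemma 2.** *Let $\kappa\ge1$ and $0<\rho<\rho(\kappa)$. There are positive integers $K,Y$ with $(Y-1)/(K+1)\ge\rho$, and a permutation $\pi$ of $\{0,\dots,Y-1\}$, such that the numbers $\sigma_s=s+\pi(s)+2$ satisfy*
$$\#\{s:\sigma_s\ge D\}<\frac{K-D}{\kappa},\qquad D=0,\dots,K-1. \tag{3}$$

**Proof:** Let $\kappa'=\min\{\kappa,2\}$, and choose unit vectors $f,f'\in\mathbb R^3$ with $|f+f'|=\kappa'$. Let $X$ be uniform on the unit sphere. By Archimedes' theorem, $\langle X,g\rangle$ is uniform on $[-|g|,|g|]$ for every $g\neq0$. Thus $\xi=(1+\langle X,f\rangle)/2$ and $\xi'=(1+\langle X,f'\rangle)/2$ are uniform on $[0,1]$, and $\xi+\xi'$ is uniform on $[1-\kappa'/2,\,1+\kappa'/2]$.

Draw $Y$ independent copies of $(\xi,\xi')$. Let $\pi$ send the rank of each first coordinate to the rank of the corresponding second coordinate. By the Glivenko–Cantelli theorem, almost surely as $Y\to\infty$, these ranks are $Y\xi+o(Y)$ and $Y\xi'+o(Y)$, uniformly over the sample.

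Put $K_0=Y/\rho(\kappa)$. This equals $(1+\kappa/2)Y$ if $\kappa\le2$, and $\kappa Y$ otherwise. Then $\max_s\sigma_s\le K_0+o(Y)$. Applying the same theorem to $\xi+\xi'$ gives, uniformly in $D\ge0$,
$$\#\{s:\sigma_s\ge D\}\le\frac{((1+\kappa'/2)Y-D)_+}{\kappa'}+o(Y)\le\frac{(K_0-D)_+}{\kappa}+o(Y).$$
Take $K=\lceil(1+\varepsilon)K_0\rceil$, where $\varepsilon>0$ satisfies $\rho(\kappa)/(1+\varepsilon)>\rho$. For large $Y$, the last display gives (3) when $D\le(1+\varepsilon/2)K_0$. For larger $D$ the count is zero. ∎

For the lower bound, define the *progress* of an agent over a set of campaigns as $\sum_k\log_\alpha(1-u_{i,k})$. By convexity, each term is at most $u_{i,k}/\bar u\le1$. The total progress of all agents is therefore at most $Q$.

**Lemma 3.** *Consider a monotone control, a run of consecutive campaigns, and two equally central agents $i,j$ whose gaps are positive and do not change between these campaigns. If $y_j\ge\alpha^by_i$ at the start, with $b\ge0$, then the progress of $j$ over the run is at least that of $i$ minus $b+1$.*

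**Proof:** Let $\Delta=\log_\alpha(y_i/y_j)$. If $\Delta>0$, then $y_j>y_i$ and the next campaign does not increase $\Delta$. Otherwise it increases $\Delta$ by at most $1$. So $\Delta_{\rm end}\le\max\{\Delta_{\rm start},1\}$. The progress of $i$ minus that of $j$ is $\Delta_{\rm end}-\Delta_{\rm start}$, and $\Delta_{\rm start}\ge-b$. ∎

Our examples are easiest to describe in a limiting form. A *burst system* is specified by a positive probability vector $v$, initial gaps, a budget and the following data:

- partitions $\mathcal P_1,\dots,\mathcal P_K$ of the agents, each coarser than the preceding one, with $\Pi_s$ denoting $v$-weighted averaging within the cells of $\mathcal P_s$;
- a Laplacian $\Lambda$ with $v^\top\Lambda=0$ that commutes with every $\Pi_s$;
- a division of the campaigns into consecutive *bursts* $0,\dots,K$.

Gaps do not change between the campaigns of one burst. Before burst $s$, the gap vector is multiplied by $\Pi_s$ if $1\le s<K$, and by $\exp(-\Lambda)\Pi_K$ if $s=K$. Costs and monotone controls are defined as in Section 2. A separation of time scales turns such a system into a fixed network.

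**Lemma 4.** *For every burst system and every $\varepsilon>0$ there is an instance of Section 2, with the same $v$, initial gaps and budget, whose $c^*$ is at most $\varepsilon$ larger and whose $c_{\rm mon}$ is at most $\varepsilon$ smaller. If $v$ is uniform and $\Lambda=0$, its graph is undirected.*

**Proof:** Let
$$L_T=\sum_{s=1}^KT^{-2s}(I-\Pi_s)+T^{-2K-1}\Lambda+T^{-2K-2}(I-\mathbf 1v^\top).$$
This is the Laplacian of a strongly connected graph with centrality $v$. It is symmetric in the special case of the statement. Separate the campaigns of a burst by one time unit, and precede burst $s\ge1$ by a pause of length $T^{2s+1}$.

The summands of $L_T$ commute, and $\exp(-\delta(I-\Pi_s))=\Pi_s+e^{-\delta}(I-\Pi_s)$. Hence, as $T\to\infty$, the matrices acting between campaigns converge to those of the burst system. The states at the campaigns therefore converge uniformly on the compact set of admissible controls. This proves the claim about $c^*$.

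A strict inequality between limiting gaps also holds for large $T$. Every limit point of monotone controls for $L_T$ is thus monotone for the burst system, and compactness gives the claim about $c_{\rm mon}$. ∎

In the examples we specify *weights* $\omega_i$ proportional to $v_i$. The *mass* of a set of agents is the sum of $\omega_i|x_i-d|$ over the set. The cost is then the final total mass divided by the initial total mass.

## 4. A motivating example

Take two bursts of $R$ campaigns each, with $Q=2R$ and $\Lambda=0$. One *witness* and $2R$ *decoys* have weight $1$ and gap $1$. A *hub* has weight $2R\alpha^{-R}$ and gap $0$. A *reservoir* consists of $2Q$ agents of weight $1$ and gap $0$. Between the bursts, the decoys are averaged with the hub, and the witness is averaged with the reservoir.

Saturating the witness during the first burst and the hub during the second gives cost at most $2\alpha^R$.

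A monotone control cannot treat the witness without treating the decoys. If the witness makes progress $p$ in the first burst, Lemma 3 gives $2R(p-1)\le Q$, so $p\le2$. Its remaining mass is then spread evenly over more than $2Q$ agents, and the whole budget removes at most half of it. Therefore
$$c^*\le2\alpha^R,\qquad c_{\rm mon}\ge\frac{\alpha^2}{2(2R+1)}.$$
By Lemma 4, no bound $c_{\rm wf}\le C(c^*)^\rho$ with $\rho>0$ holds on all networks. The example relies on a very central agent, which leads us to bound the centrality ratio.

## 5. Performance guarantee for water-filling

**Proposition 5.1.** *Let $\kappa\ge1$ and $0<\rho<\rho(\kappa)$. There is a constant $C=C(\bar u,\kappa,\rho)$ such that every instance satisfying Assumption 1, with centrality ratio at most $\kappa$, has*
$$c_{\rm wf}\le C\,(c^*)^\rho .$$
*A water-filling control meeting this bound is found by simulating at most $M+1$ candidates.*

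### 5.1. The candidate controls

Take $K,Y,\pi$ from Lemma 2. Since (3) consists of finitely many strict inequalities, it remains true when its right-hand side is multiplied by some $\beta<1$. The cases $D=0$ and $D=K-1$ give
$$Y\le K-1,\qquad \sigma_s\le K-2\ \text{ for all } s. \tag{4}$$

For an integer $R\ge1$ with $YR\le M$, put $\zeta=\alpha^R$ and define
$$h_q(s)=\#\{s'<s:\pi(s')\ge q\},\qquad C_s=(2\kappa+1)^s,\qquad \theta_s=2C_s\tau\,\zeta^{\,h_{\pi(s)}(s)+\pi(s)+1}.$$
For $0\le s<Y$, *period* $s$ consists of the campaigns $sR,\dots,(s+1)R-1$. During period $s$, apply $\bar u$ to agent $i$ exactly when
$$v_iy_i(t_k^-)>v_{\max}\theta_s. \tag{5}$$
No other investment is made. If (5) respects the budget, it is a water-filling control. The candidates are these controls and the zero control, and those exceeding the budget are discarded.

Informally, period $s$ lowers by the factor $\zeta$ the agents whose uncontrolled normalized gap exceeds $\tau\zeta^{\pi(s)}$. The permutation decides the order in which these levels are treated.

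### 5.2. Proof of Proposition 5.1

Let $R$ be the largest integer with $c^*\le\alpha^{(K+1)R}$. We may assume that $R\ge1$, $\zeta\le\bar u$ and $\beta(1+\zeta/\bar u)\le1$. Otherwise $c^*$ is bounded below by a positive constant, and the zero control suffices. By (2) we have $M+1\ge(K+1)R$, so $YR\le M$.

Let $y$ be the trajectory under (5), and let $y^*$ be an optimal trajectory. Apply Lemma 1 to $y^*$ with $Z=KR$, and put $U_D=V_{DR}$. Since $V_r$ is nondecreasing,
$$R\sum_{D=0}^{K-1}U_D\le v_{\max}Q\,(1+\zeta/\bar u). \tag{6}$$

**Step 1: an invariant.** We claim that for $0\le s\le Y$ and $0\le q\le Y$, from the instant $t_{sR}^-$ onwards,
$$y\le C_s\,\zeta^{h_q(s)}\big(\tau\zeta^q\mathbf 1+z\big). \tag{7}$$
By (1), such an inequality persists once it holds. It holds for $s=0$ because $y\le z$. Assume it for some $s<Y$, and let $p=\pi(s)$. If $q>p$, then $h_q(s+1)=h_q(s)$ and there is nothing to prove.

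Let $q\le p$. An agent not selected by (5) has $y_i\le\kappa\theta_s$, and a selected agent has its gap multiplied by $\alpha$. By induction on $r$, after $r$ campaigns of period $s$,
$$y\le\kappa\theta_s\mathbf 1+\alpha^rC_s\zeta^{h_q(s)}\big(\tau\zeta^q\mathbf 1+z\big).$$
Since $\pi$ is injective, $h_q(s)-h_p(s)\le p-q$. Hence $\theta_s\le2C_s\tau\zeta^{h_q(s)+q+1}$. Taking $r=R$ and using $h_q(s+1)=h_q(s)+1$ proves (7) for $s+1$.

**Step 2: the budget.** Suppose agent $i$ is selected at campaign $k$ of period $s$, and let $p=\pi(s)$. Then $y_i(t_k^-)>\theta_s$. The value $p$ has not been used earlier, so $h_{p+1}(s)=h_p(s)$. Thus (7) with $q=p+1$ forces $z_i(t_k)>\tau\zeta^{p+1}$. By (2),
$$y_i^*(t_k^-)\ge\zeta^{s+1}z_i(t_k)>\tau\zeta^{\sigma_s}.$$
At most $U_{\sigma_s}/v_{\min}$ agents satisfy this at one campaign.

With the convention $U_{-1}=0$, summation by parts gives
$$\sum_sU_{\sigma_s}=\sum_{D=0}^{K-1}\#\{s:\sigma_s\ge D\}\,(U_D-U_{D-1})\le\frac\beta\kappa\sum_{D=0}^{K-1}U_D .$$
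By (6), the total number of impulses is at most
$$\frac{R}{v_{\min}}\sum_sU_{\sigma_s}\le\beta(1+\zeta/\bar u)\,Q\le Q.$$
So the control is admissible.

**Step 3: the cost.** Inequality (7) bounds each gap, but a large population of small gaps could still carry much of the cost. To exclude this, set for $0\le s\le Y$
$$y^s=y(t_{sR}^-),\qquad \hat z^s=\zeta^sz(t_{sR}),\qquad \Theta=\tau\zeta^{K-1},\qquad A=2C_Y\zeta^{Y-K+1}.$$
By (2), $\hat z^s\le y^*(t_{sR}^-)$. Hence (6) yields
$$v^\top\min\{\hat z^s,\Theta\mathbf 1\}\le\Theta U_{K-1}\le2\zeta^{K-1}. \tag{8}$$

We also have
$$y^s\le A\max\{\hat z^s,\Theta\mathbf 1\}. \tag{9}$$
For $s\le K-1-Y$, this follows from $y^s\le\zeta^{-s}\hat z^s$. Otherwise take $q=K-1-s$, which lies in $[0,Y)$. By (4), $\pi(s')<q$ for all $s'\ge s$, so $h_q(s)=Y-q$. Then (7) reads $y^s\le C_s\zeta^{Y-K+1}(\Theta\mathbf 1+\hat z^s)$, which gives (9).

Let $E_s=v^\top(y^s-A\hat z^s)_+$. Since $A\ge1$, we have $E_0=0$. If $P$ is the uncontrolled transition matrix from $t_{sR}$ to $t_{(s+1)R}$, then
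$$y^{s+1}\le Py^s\le P(y^s-A\hat z^s)_++A\zeta^{-1}\hat z^{s+1}.$$
By (9), only agents with $\hat z_i^{s+1}<\Theta$ contribute to $E_{s+1}$. Summing over them, and using (1) and (8), we get
$$E_{s+1}\le E_s+2A\zeta^{K-2}=E_s+4C_Y\zeta^{Y-1}.$$

Finally, (7) with $s=Y$ and $q=0$ gives $y^Y\le A\Theta\mathbf 1+C_Y\hat z^Y$. Therefore
$$\min\{y^Y,A\hat z^Y\}\le C_Y\hat z^Y+A\min\{\hat z^Y,\Theta\mathbf 1\}.$$
Using $v^\top\hat z^Y=\zeta^Y$ and (8), the cost is
$$v^\top y^Y=E_Y+v^\top\min\{y^Y,A\hat z^Y\}\le(4Y+5)\,C_Y\,\zeta^{Y-1}.$$
The maximality of $R$ gives $\zeta<\alpha^{-1}(c^*)^{1/(K+1)}$, so $\zeta^{Y-1}\le\alpha^{-Y}(c^*)^\rho$. ∎

This control invests only in the first $O(\log(1/c^*))$ campaigns. As far as the worst-case exponent is concerned, the advice of [1] to invest early therefore remains valid for arbitrary campaign dates.

## 6. Lower bound for monotone strategies

**Proposition 6.1.** *Let $\kappa\ge1$ and $\rho>\rho(\kappa)$. There are instances satisfying Assumption 1, with centrality ratio $\kappa$, suitably chosen campaign dates and arbitrarily small $c^*$, such that*
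$$c_{\rm wf}\ge c_{\rm mon}\ge(c^*)^\rho .$$
*For $\kappa=1$ the graphs can be taken undirected.*

The construction refines that of Section 4 by replenishing the decoys before every burst. A monotone control pays for the same decoys repeatedly, while an unrestricted control can wait and pay for them once.

### 6.1. The construction

Fix $\rho'$ with $\rho(\kappa)<\rho'<\min\{\rho,1\}$. For an integer $K$, let $Y=\lfloor\rho'K\rfloor$. Define a set $\mathcal D$ of *types* and a number $\Gamma$ as follows.

- If $\kappa\ge2$, let $\mathcal D=\{0\}$ and $\Gamma=Y$.
- If $\kappa<2$, let $D_0=\lfloor K\frac{2-\kappa}{2+\kappa}\rfloor$, $\mathcal D=\{D_0,\dots,2K\}$ and $\Gamma=Y(Y-D_0)$. Note that $D_0\le Y$.

Put $\Sigma=\sum_{D\in\mathcal D}(K-D)_+$. We fix $K$ large and $\eta>0$ small so that
$$\Gamma>(1+2\eta)\,\Sigma/\kappa. \tag{10}$$
For $\kappa\ge2$ this is possible because $\rho'>1/\kappa$. For $\kappa<2$, as $K\to\infty$,
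$$\frac{\Gamma}{K^2}\to\rho'\Big(\rho'-\frac{2-\kappa}{2+\kappa}\Big),\qquad \frac{\Sigma}{\kappa K^2}\to\frac{2\kappa}{(2+\kappa)^2}.$$
The two limits coincide at $\rho'=2/(2+\kappa)$, and the first increases beyond that point.

Now let $R\to\infty$, and put $\zeta=\alpha^R$ and $n=R^2$. All asymptotic notation below refers to this limit. Bursts $0,\dots,K-1$ have $R$ campaigns each, and burst $K$ has $KR$ campaigns. There are four kinds of agents, all of weight $1$ except the hubs.

- *Witnesses.* For $q=0,\dots,K-1$, witness $q$ has initial gap $\zeta^q$.
- *Group members.* Each type $D$ has $n$ groups of $n$ agents. A group consists of $n-K+1$ *core* agents of initial gap $\zeta^D$ and of *latecomers* $s=1,\dots,K-1$. Latecomer $s$ has initial gap $\zeta^{(D-s)_+}$.
- *Hubs.* If $\kappa>1$, each type has $m=\lceil(1+2\eta)n^2/\kappa\rceil$ hubs of weight $\kappa$ and initial gap $0$. If $\kappa=1$, there are none.
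- *Reservoir agents.* There are $2Q$ of them, with initial gap $0$. The budget $Q$ is fixed in Section 6.2 and does not depend on the reservoir.

In $\mathcal P_s$, the core of each group forms one cell together with its latecomers of index at most $s$. In $\mathcal P_K$, the witnesses and the reservoir also form one cell. All other cells are singletons.

If $\kappa=1$, let $\Lambda=0$. If $\kappa>1$, arrange the cells of $\mathcal P_K$ of each type in a directed cycle, with the $n$ groups followed by the $m$ hubs. For an agent $i$ in a cell $G$ with predecessor $G^-$, let
$$(\Lambda y)_i=\frac{(1+\eta)n^2}{\omega(G)}\,\big(y_i-\bar y_{G^-}\big).$$
Here $\omega(G)$ is the total weight of $G$, and $\bar y_{G^-}$ is the average of $y$ over $G^-$. The other rows of $\Lambda$ are zero.

Summing around each cycle shows that $v^\top\Lambda=0$. Each $\Pi_s$ acts inside the cells of $\mathcal P_K$ and preserves their averages, so it commutes with $\Lambda$. We have thus defined a burst system.

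### 6.2. A control of small cost

During bursts $0,\dots,K-1$, apply $\bar u$ to every witness and every latecomer at each campaign. This takes $O(nR)$ impulses and leaves the witnesses with gaps at most $\zeta^K$. Latecomer $s$ of type $D$ joins its core with gap $\zeta^{(D-s)_++s}\le\zeta^D$. So the mass of type $D$ is at most $n^2\zeta^D$ before the last burst.

Suppose $\kappa>1$. Under $\exp(-\Lambda)$, the masses of the cells evolve as the law of a Markov chain that moves forward on the cycle for one time unit. The chain starts in a group. It leaves a group at rate $(1+\eta)n$, and a hub at rate $(1+\eta)n^2/\kappa$. It ends outside the hubs only if it has not reached them or has crossed them all. By Chernoff's bound for Poisson variables, this has probability at most
$$\Pr\big[\mathrm{Poi}((1+\eta)n)<n\big]+\Pr\big[\mathrm{Poi}((1+\eta)n^2/\kappa)\ge m\big]=e^{-\Omega(R^2)},$$
which is at most $\zeta^K$ for large $R$.

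In the last burst, apply $\bar u$ to every hub of type $D$ during $(K-D)_+R$ campaigns. If $\kappa=1$, do this to the $n^2$ group members of type $D$ instead. Each type is left with mass at most $2n^2\zeta^K$.

Let $Q$ be the number of impulses used. The initial total mass lies between $1$ and $O(n^2)$, so
$$Q\le\big(1+2\eta+o(1)\big)\frac{\Sigma}{\kappa}\,n^2R,\qquad c^*=O(n^2\zeta^K). \tag{11}$$

### 6.3. Proof of Proposition 6.1

We show that for large $R$ every monotone control leaves total mass at least $\zeta^Y/2$. Suppose that some monotone control leaves less.

Before the last burst, the mass of the witnesses is spread evenly over more than $2Q$ agents. Since $\prod_k(1-u_{i,k})\ge1-\sum_ku_{i,k}$, at least half of it survives. Hence every witness has gap at most $\zeta^Y$ after burst $K-1$.

Let $p_{q,s}$ be the progress of witness $q$ in burst $s<K$, and set $p_{q,s}=0$ for $q\ge K$. Then
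$$0\le p_{q,s}\le R,\qquad \sum_{s=0}^{K-1}p_{q,s}\ge(Y-q)R. \tag{12}$$

**Step 1: the cores follow the witnesses.** Fix a group of type $D$ and a burst $s<K$. Let $q=(D-s)_+$, and assume $q<K$. We claim that at the start of burst $s$, each core agent has at least $\alpha/n$ times the gap of witness $q$.

For $s=0$ the two gaps are equal. For $s\ge1$, latecomer $s$ and witness $q$ start with equal gaps and remain isolated through burst $s-1$. By Lemma 3 with $b=0$, the latecomer then has at least $\alpha$ times the gap of the witness. It is next averaged within a cell of at most $n$ agents that contains the core. This proves the claim.

By Lemma 3 with $b=1+\log_{1/\alpha}n$, each core agent makes progress at least $p_{q,s}-O(\log R)$ in burst $s$. This is trivially true for $q\ge K$ as well. Summing over all core agents and bursts gives
$$Q\ge n(n-K+1)\big(S-O(\log R)\big),\qquad S=\sum_{D\in\mathcal D}\sum_{s=0}^{K-1}p_{(D-s)_+,\,s}. \tag{13}$$

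**Step 2: $S\ge\Gamma R$.** If $\kappa\ge2$, this is (12) with $q=0$. Let $\kappa<2$.

For $1\le q\le Y$, the term $p_{q,s}$ occurs in $S$ whenever $q+s\ge D_0$. This omits $(D_0-q)_+$ bursts. By (12), witness $q$ therefore contributes at least $(Y-\max\{q,D_0\})R$.

The term $p_{0,s}$ occurs $(s-D_0+1)_+$ times, a number that is nondecreasing in $s$. Under (12), the contribution of witness $0$ is thus smallest when $p_{0,s}=R$ for $s<Y$ and $p_{0,s}=0$ afterwards.

Writing $H=Y-D_0$, we obtain
$$\frac SR\ge\sum_{q=1}^{Y}\big(Y-\max\{q,D_0\}\big)+\sum_{s=0}^{Y-1}(s-D_0+1)_+=D_0H+\frac{H(H-1)}2+\frac{H(H+1)}2=\Gamma .$$

**Step 3: conclusion.** By (13) and Step 2, $Q\ge(\Gamma-o(1))n^2R$. For large $R$ this contradicts (10) and (11). The burst system therefore satisfies
$$c_{\rm mon}=\Omega(R^{-4}\alpha^{YR}),\qquad c^*=O(R^4\alpha^{KR}).$$
Lemma 4 with $\varepsilon=\alpha^{KR}$ transfers both estimates to an instance of Section 2, which is undirected when $\kappa=1$. Since $Y<\rho K$, we have $c_{\rm mon}\ge(c^*)^\rho$ for large $R$, while $c^*\to0$. ∎

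**Remark 1.** A design that gives up monotonicity can have an exponent independent of $\kappa$. Expanding the matrix products writes $c(u)$ as a convex combination of terms $\prod_k(1-u_{i_k,k})$. Replacing each factor $1-u$ by $e^{-u}$ gives a convex function $\tilde c$, which is the classical search objective of [10].

Put $\vartheta=\bar u/\ln(1/\alpha)\le1$. On $[0,\bar u]$ we have $1-u\le e^{-u}\le(1-u)^\vartheta$, so Jensen's inequality gives $c\le\tilde c\le c^\vartheta$. An admissible minimizer of $\tilde c$ thus has cost at most $(c^*)^\vartheta$. For the value $\bar u=0.2$ used in [1], $\vartheta\approx0.896$, whereas $\rho(\kappa)\le2/3$ for every $\kappa$.

## 7. Conclusions

Propositions 5.1 and 6.1 determine the worst-case exponent of the water-filling design of [1] on strongly connected networks with centrality ratio at most $\kappa$. It is $2/3$ on undirected networks, decreases as $2/(\kappa+2)$ up to $\kappa=2$, and equals $1/\kappa$ from there on. A linear number of simulations achieves the same exponent as the exhaustive search over time allocations.

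No monotone strategy has a better exponent. To improve on it, a marketer must sometimes invest more in the closer of two equally central agents, because the other one's influence will be cheaper to correct later.

Our hard instances have an unbounded ratio between the longest and shortest intervals separating campaigns. The guarantee also applies to evenly spaced campaigns, but we have not shown that it is tight for them.
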